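# Minimax Causal Effect Estimation with Mixed Gaussian Confounders and Post-treatment Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy for latent confounders may also contain variables affected by the treatment. Zhu et al. (2025) showed that adjusting for such a proxy can be arbitrarily biased, and tested a remedy on models with independent Gaussian confounders and a linear outcome. We determine how accurately any method can estimate the average treatment effect in these models when the assignment mechanism is unknown, the effect is bounded, and neither arm is rare.

With noiseless mediators, linear mixing and a confounding term of variance at most one, the minimax absolute error from $n$ samples is $(\min\{\pi,\Gamma/\sqrt2\}+o(1))/\sqrt{\log n}$, where $\Gamma\in(0,\infty]$ bounds the log-odds of treatment. The effect is therefore identified without any overlap assumption, yet $10^{14}$ samples may fail to separate an effect of $+1/2$ from one of $-1/2$. With Gaussian mediator noise, nonlinear mixing, at least two confounders and potential outcomes of variance at most one, the minimax error is $(\pi+o(1))/\sqrt{\log n}$, and an estimator that discards the proxy attains it. With Gaussian mediator noise, well-conditioned linear mixing and bounded coefficients, the rate is $n^{-1/10}$ for equally likely arms and $n^{-1/6}$ for any other fixed split.

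## 1 Introduction

When confounders cannot be measured, a common strategy is to adjust for latent variables inferred from a proxy (Louizos et al., 2017). This is dangerous if the proxy is recorded after treatment, since adjusting for a consequence of treatment creates a bias of its own (Rosenbaum, 1984). Zhu et al. (2025) formalized the case where the proxy mixes both kinds of variable. They computed the bias in two linear structural models, LatentMediator and LatentCorrelator. They also proposed CiVAE, which separates the latent variables under an exponential-family assumption and a rank condition.

The two linear models, with Gaussian confounders, are the simulated benchmarks for CiVAE. However, they fall outside its identifiability theorem (Section 3.1). This leaves open whether the average treatment effect (ATE) is identified in them when the assignment mechanism is unspecified, and how far a better method could reduce the error.

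Consider a blood marker that is standard normal before treatment. A drug shifts it by a constant, physicians prescribe according to the baseline value, and only the later value is recorded. The shift looks easy to find: move the treated patients back until the pooled sample is normal. In the population this works. But we construct two prescribing rules, each treating half of the patients, for which the shifts are $+1/2$ and $-1/2$ and the data are almost identical. With $10^{14}$ patients, every procedure gets the sign wrong with probability above $0.45$ under one of the two rules.

Two difficulties stand in the way of a sharp answer. First, known bounds for Gaussian means under unknown selection use the tails of the selected sample, and they diverge as overlap is relaxed (Ma et al., 2024). Second, lower bounds for that problem exploit the fact that the unselected units are unseen. Here they are seen, and the two arms must fit together into an exact Gaussian under both hypotheses.

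We resolve both difficulties through *aliasing*. Two candidate effects that differ by $d$ imply the same baseline values modulo $d$. This gives an estimator that needs no overlap. We then construct assignment mechanisms under which the residues modulo $d$ carry all the evidence, and the bounds meet at the constant $\pi$. We also find the exact overlap level at which tail information becomes more useful than aliasing. Finally, we show that mediator noise leaves the logarithmic risk intact under nonlinear mixing, and gives slow polynomial rates under linear mixing.

## 2 Problem Formulation

We observe $n$ independent copies of a proxy $X\in\mathbb R^{K_X}$, a treatment $T\in\{0,1\}$ and an outcome $Y$. The latent confounders $C\in\mathbb R^{K_C}$ and post-treatment variables $M\in\mathbb R^{K_M}$ generate them as follows:

$$
\begin{aligned}
&C\sim N(0,I),\qquad T\mid C\sim \mathrm{Bernoulli}(e(C)),\qquad M=\alpha_M+\gamma T+\rho U,\\
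&X=f(C,M),\qquad Y=\alpha_Y+\tau T+\theta\cdot M+\kappa\cdot C+\xi .
\end{aligned}\tag{1}
$$

The noises $U\sim N(0,I)$ and $\xi\sim N(0,\sigma^2)$, with $\sigma\ge0$, are independent of each other and of $(C,T)$. The switch $\rho\in\{0,1\}$ controls the mediator noise. The dimensions are fixed, with $K_C,K_M\ge1$ and $K_X\ge K_Z:=K_C+K_M$. The functions $e,f$ and all coefficients are unknown. **The target** is $ATE=\tau+\theta\cdot\gamma$.

For affine $f$, the case $\rho=0$ is LatentMediator (Zhu et al., 2025, Corollary 3.3). The case $\rho=1$ gives the observed law and the ATE of LatentCorrelator (their Corollary A.1) with Gaussian $U$, after substituting $U=M-\alpha_M-\gamma T$. We allow outcome noise, and we replace their threshold rule for $T$ by an arbitrary propensity score, as their general causal graph permits.

## 3 Theoretical Analysis of the Minimax Risk

### 3.1 Preliminaries and Assumptions

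**Assumption 1.** *For a fixed $B\ge4$, we have $1/B\le P(T=1)\le1-1/B$, $|ATE|\le B$ and $\sigma\le B$.*

**Definition 1.** *We consider three families of models (1) that satisfy Assumption 1.*

- *$\mathcal M_\Gamma$, for $\Gamma\in(0,\infty]$. Here $\rho=0$ and $X=\alpha_X+A[C\|M]$, with $A$ of full column rank. Also $|\kappa|\le1$ and $|\log(e/(1-e))|\le\Gamma$. The value $\Gamma=\infty$ leaves $e$ unrestricted.*
- *$\mathcal N$. Here $\rho=1$, $K_C\ge2$, $f$ is any smooth injection, and $|\kappa|^2+|\theta|^2+\sigma^2\le1$.*
- *$\mathcal L$. Here $\rho=1$ and $X=\alpha_X+A[C\|M]$, with all singular values of $A$ in $[1/B,B]$. All other coefficients have norm at most $B$. The subfamily with $P(T=1)=p$ is $\mathcal L_p$.*

**Definition 2.** *The minimax risk of a family $\mathcal P$ is $R_n(\mathcal P)=\inf\sup_{\mathcal P}\mathbb E|\widehat{ATE}-ATE|$, where the infimum is over all estimators.*

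Theorem 4.1 of Zhu et al. does not cover these families. If $\rho=0$ and $\gamma\ne0$, the laws of $Z=[C\|M]$ in the two arms are mutually singular, which their exponential family excludes. If $\rho=1$ and $\sigma>0$, then $\log p(z\mid y,t)$ has the form $\ell_0(z)+y\ell_1(z)+t\ell_2(z)+c(y,t)$. It varies in at most two directions, whereas their rank condition requires at least $2K_Z$.

Throughout, $S=2T-1$, and $\varphi,\Phi$ are the standard normal density and distribution function. Implicit constants may depend on $B$, the dimensions, and a fixed $\Gamma$ or $p$.

### 3.2 Aliasing of the Treatment Effect

The logarithmic lower bounds rest on one scalar construction.

**Lemma 3.1.** *Let $g$ be a positive, even, log-concave density with characteristic function $\hat g$. Let $h>0$ satisfy $\zeta:=2\sum_{j\ge1}|\hat g(\pi j/h)|<1$. There are propensity scores $e_+$ and $e_-=1-e_+$, with $e_\pm(-w)=1-e_\pm(w)$, for which the following holds. Let $P_\pm$ be the law of $(V,T)$ when*
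$$W\sim g,\qquad T\mid W\sim\mathrm{Bernoulli}(e_\pm(W)),\qquad V=W\pm h(T-\tfrac12).$$
*Then*
$$\mathrm{TV}(P_+^n,P_-^n)\le\sqrt{2n}\,\zeta/(1-\zeta).\tag{2}$$
*If $g=\varphi$, the scores are smooth, take values in $(0,1)$, and satisfy*
$$\sup_w\big|e_\pm(w)-(1+e^{\pm hw})^{-1}\big|=O(h)\quad\text{as }h\to0.\tag{3}$$

**Intuition.** The number $\zeta$ measures how far $W$ modulo $2h$ is from uniform. The two hypotheses assign baselines that differ by $\pm h$, so an exact match would be a walk with steps $\pm h$ that preserves $g$. Liu et al. (2022) observed that parity obstructs such a walk for the Gaussian, and repaired it with an occasional step of another size. Our construction adapts theirs. A binary treatment allows no third step, so we normalize each parity class separately.

### 3.3 The Minimax Risk

**Theorem 3.2 (Noiseless mediators).** *For every $\Gamma\in(0,\infty]$,*
$$R_n(\mathcal M_\Gamma)=\frac{\min\{\pi,\ \Gamma/\sqrt2\}+o(1)}{\sqrt{\log n}}.$$

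In particular, the ATE is identified in $\mathcal M_\infty$, even with a single confounder or deterministic assignment. The transition occurs at $\Gamma=\pi\sqrt2$, which corresponds to a smallest propensity of about $0.0116$. Knowing that all propensities lie in $[0.01,0.99]$ is worth nothing to first order, while knowing that they lie in $[0.02,0.98]$ lowers the risk.

The slow rate does not depend on the mediators being deterministic.

**Theorem 3.3 (Nonlinear mixing).** *We have $R_n(\mathcal N)=(\pi+o(1))/\sqrt{\log n}$, and this is attained by an estimator that uses only $(T,Y)$. The same holds if independent noise with any fixed law is added to $X$.*

Thus, in $\mathcal N$, the proxy does not improve even the leading constant of the minimax risk. Polynomial rates appear when mediator noise is combined with linear mixing.

**Theorem 3.4 (Noisy mediators, linear mixing).** *For fixed $p\in[1/B,1-1/B]$,*
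$$R_n(\mathcal L_p)\asymp\begin{cases}n^{-1/10},&p=1/2,\\ n^{-1/6},&p\ne1/2,\end{cases}\qquad\text{and}\qquad R_n(\mathcal L)\asymp n^{-1/10}.$$
*The lower bounds hold even if $e$ is known to be a logistic regression.*

### 3.4 A Finite-Sample Example

**Corollary 3.5.** *For $0<h\le1$, the family $\mathcal M_\infty$ contains two models with $ATE=\pm h$, equally likely arms and potential outcomes of unit variance, whose $n$-sample laws are within total variation $3\sqrt n\,e^{-\pi^2/(2h^2)}$.*

Consequently, if $n\le e^{\pi^2/h^2}/81$, every rule for the sign of the ATE errs with probability at least $1/3$ under one of the two models.

| Effect size $h$ | 0.8 | 0.7 | 0.6 | 0.5 |
|---|---|---|---|---|
| An insufficient sample size | $6\times10^4$ | $6\times10^6$ | $9\times10^9$ | $10^{15}$ |

For $h=1/2$ and $n=10^{14}$ the distance is below $0.081$, which gives the example in the introduction.

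## 4 Methodology

We now describe the estimators that match the lower bounds. The first two apply to the scalar model
$$V=\mu+W+\delta T,\qquad \mathbb EW=0,\qquad 1/B\le P(T=1)\le1-1/B,\tag{4}$$
in which $(V,T)$ is observed and $T$ may depend on $W$. For $\mathcal N$ we take $V=Y$. For $\mathcal M_\Gamma$ we take the part of $Y$ that least squares attributes to $X$.

### 4.1 The Phase Estimator

For a candidate effect $b$, define
$$\psi_b(\omega)=\frac1n\sum_{j=1}^n\exp\big\{i\omega\big(V_j-\bar V-b(T_j-\bar T)\big)\big\}.$$
Fix a bandwidth $\Omega$. Accept $b$ if $\psi_b(\omega)\ne0$ and $|\arg\psi_b(\omega)|<\pi/(2B)$ for all $\omega\in[0,\Omega]$. Let $\hat\delta_{\rm ph}$ be the midpoint of the infimum and supremum of the accepted set, or zero if that set is empty or unbounded.

**Lemma 4.1.** *In (4), suppose that $W$ has variance $v^2$ and that its characteristic function is real and at least $\lambda>0$ on $[0,\Omega]$. Then*
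$$P\big(|\hat\delta_{\rm ph}-\delta|>\pi/\Omega\big)\le\frac{2B\Omega v}{\lambda\sqrt n}+\frac{B^2}{n}.$$

**Intuition.** The Gaussian characteristic function falls below sampling noise at $\Omega\approx\sqrt{\log n}$. The minimax risk $\pi/\Omega$ is the Nyquist spacing for this bandwidth.

### 4.2 The Tail Estimator

Let $k=\lceil\log^4n\rceil$. In each arm, average the $k$th largest and $k$th smallest values of $V$. Let $\hat\delta_{\rm tail}$ be the treated average minus the control average, or zero if an arm has fewer than $k$ units. The use of extreme quantiles follows Ma et al. (2024; 2026). We include a proof because we need the exact constant.

**Lemma 4.2.** *In (4), suppose that $W=vW_0$, with $v\ge0$ and $W_0\sim N(0,1)$. Suppose the log-odds of $T$ given $W_0$ lie in $[-\Gamma,\Gamma]$, with $\Gamma<\infty$. Uniformly over such models, with probability $1-O(\log^{-2}n)$,*
$$|\hat\delta_{\rm tail}-\delta|\le v(\Gamma+o(1))/\sqrt{2\log n}.$$

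### 4.3 The Moment Estimator

In $\mathcal L$ we may assume $K_X=K_Z$. Indeed, $K_Z+1$ observations almost surely reveal the column space of $A$, and we can pass to orthonormal coordinates on it.

Let $m(P)$ list $\mathbb E[Y(1,T,X)]$ and all moments $\mathbb E[T^aX^\alpha]$ with $a\in\{0,1\}$ and $|\alpha|\le4$. The estimator selects a model whose moments are closest to the sample moments, up to $n^{-1/2}$, and reports its ATE.

**Lemma 4.3.** *Let $P,P'\in\mathcal L$ and $\varepsilon=|m(P)-m(P')|$. Their ATEs differ by $O(\varepsilon^{1/5})$. If both lie in $\mathcal L_p$ with $p\ne1/2$, their ATEs differ by $O(\varepsilon^{1/3})$.*

**Intuition.** Confusing two effects at distance $d$ forces a Gaussian to resemble a two-component Gaussian mixture. For equal weights, the discrepancy first appears in the fourth cumulant and has size $d^4$. A further factor $d$ is lost because the two candidate mediator directions can be nearly parallel.

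## 5 Conclusions

In the Gaussian benchmark models of Zhu et al. (2025), the ATE is identified without their exponential-family and rank assumptions. Theorems 3.2–3.4 give the limit on how accurately it can be estimated, with exact constants in the two logarithmic cases.

These are worst-case results over unknown assignment mechanisms. They do not contradict the CiVAE identifiability theorem or good performance on particular instances. All our lower bounds survive additive noise in the proxy, but the upper bounds for $\mathcal M_\Gamma$ and $\mathcal L$ assume there is none.

# Appendix

## A Theoretical Analysis

We use three elementary facts.

**Fact 1 (Le Cam).** If $P,P'\in\mathcal P$ have ATEs at distance $d$, then $R_n(\mathcal P)\ge\frac d2\big(1-\mathrm{TV}(P^n,P'^n)\big)$. This follows by integrating the triangle inequality against the minimum of the two densities.

**Fact 2.** Let $u,u'$ be positive functions on $\mathbb R^m$ or $\mathbb R^m\times\{\pm1\}$. Suppose both are $O(e^{-|x|^2/4})$, their integrals are bounded below, and $|\log(u/u')|\le\varepsilon(1+|x|)^4$. Then the normalized laws satisfy $\mathrm{TV}(P^n,P'^n)=O(\sqrt n\,\varepsilon)$.

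Indeed, $|\sqrt u-\sqrt{u'}|\le\frac12\sqrt{\max(u,u')}\,|\log(u/u')|$, so $\|\sqrt u-\sqrt{u'}\|_2=O(\varepsilon)$. Normalizing costs a factor of at most $2/\|\sqrt u\|_2$. The resulting Hellinger distance bounds total variation, and its square is subadditive over products.

**Fact 3.** In (1), $\Sigma_C:=\mathbb E\,\mathrm{Cov}(C\mid T)\succeq I/30$.

For a unit vector $u$, the density of $u\cdot C$ is at most $0.4$. So with probability at least $0.6$ it lies at distance at least $1/4$ from both arm means, and $0.6/16>1/30$. With Assumption 1, this also bounds below the eigenvalues of the second-moment matrix of $(1,T,C)$.

In the constructions below, any latent coordinates not mentioned are copied into $X$ and generated identically under both hypotheses. We pad $X$ with zeros if $K_X>K_Z$. We use $C_1$ as the confounding direction for convenience. Rotating $C$ makes every coordinate enter that direction, without changing the data or the ATE.

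### A.1 Proof of Lemma 3.1

**Step I: construction.** Define
$$\vartheta(x)=2h\sum_{k\in\mathbb Z}g(x+2kh),\qquad G(x)=\frac{2h}{\vartheta(x)}\sum_{k\ge0}g(x+2kh),$$
$$a(v)=G(v+h/2)-G(v+3h/2).$$
The series converge locally uniformly, because log-concave densities decay at least exponentially. The function $\vartheta$ is even and $2h$-periodic.

For $x<x'$ and $k\ge0>l$, log-concavity gives
$$g(x'+2kh)\,g(x+2lh)\le g(x+2kh)\,g(x'+2lh).$$
Summing over $k$ and $l$ shows that $G/(1-G)$ is nonincreasing. Hence $a\ge0$. For $g=\varphi$ the inequality is strict and the series are smooth, so $a$ is smooth and positive.

Evenness of $g$ gives $G(-x)=1-G(x+2h)$, so $a$ is even. Moreover,
$$a(w-h/2)+a(w+h/2)=G(w)-G(w+2h)=2h\,g(w)/\vartheta(w).$$
We can therefore set
$$e_\pm(w)=\frac{a(w\pm h/2)\,\vartheta(w)}{2h\,g(w)}.$$
These functions are nonnegative, sum to one, and satisfy $e_\pm(-w)=e_\mp(w)$. In particular, $P_\pm(T=1)=1/2$.

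**Step II: distance.** Under $P_\pm$, the density of $(W,S)$ is $a(w\pm sh/2)\vartheta(w)/(2h)$. Since $V=W\pm Sh/2$, the density of $(V,S)$ is
$$p_\pm(v,s)=a(v)\,\vartheta(v\mp sh/2)/(2h).$$
The Fourier coefficients of the continuous function $\vartheta$ are $\hat g(\pi j/h)$, so $|\vartheta-1|\le\zeta$. Thus $|p_+/p_--1|\le2\zeta/(1-\zeta)$ on the common support. It follows that
$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le4\zeta^2/(1-\zeta)^2.$$
Pinsker's inequality gives (2).

**Step III: logistic approximation.** Let $g=\varphi$. By symmetry it suffices to treat $e_+(w)$ for $w\ge0$. Put $t=e^{-hw}\in(0,1]$ and $c_k=e^{-k^2h^2/2}$, so that $\varphi(w+kh)/\varphi(w)=t^kc_k$. Then
$$e_+(w)=\frac{\vartheta(w)}{\vartheta(w+h)}\sum_{k\ge1\text{ odd}}t^kc_k-\sum_{k\ge2\text{ even}}t^kc_k=E+O(\zeta/h),$$
where $E=\sum_{k\ge1}(-1)^{k-1}t^kc_k$ and we used $\sum_{k\ge1}c_k=O(1/h)$. Writing $b_k=c_{k-1}-c_k$, we have
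$$(1+t)E=t+\sum_{k\ge1}(-t)^kb_k.$$
The partial sums of $\sum_{k\ge1}(-t)^k$ have absolute value at most one. Also $b_k\to0$ and
$$\sum_{k\ge1}|b_k-b_{k+1}|\le h\int\big|(e^{-x^2/2})''\big|\,dx=O(h).$$
Summation by parts gives $E=t/(1+t)+O(h)$, uniformly in $t$. Since $\zeta/h=O(h)$, this proves (3). □

### A.2 Proof of Lemma 4.1

By Chebyshev's inequality, $\bar T\in[1/(2B),1-1/(2B)]$ except with probability $B^2/n$. Assume this event.

Let $b'-b\ge2\pi/\Omega$ and $\omega=2\pi/(b'-b)$. Since every $T_j$ is an integer,
$$\psi_{b'}(\omega)=e^{2\pi i\bar T}\psi_b(\omega).$$
The angle $2\pi\bar T$ is at distance at least $\pi/B$ from $2\pi\mathbb Z$, so $b$ and $b'$ cannot both be accepted. The accepted set thus has diameter at most $2\pi/\Omega$. It remains to show that it contains $\delta$.

Let $\psi$ be the characteristic function of $W$ and $\hat\psi$ its empirical version. Then $\psi_\delta(\omega)=e^{-i\omega\bar W}\hat\psi(\omega)$, and
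$$\mathbb E\sup_{[0,\Omega]}|\psi_\delta-\psi|\le\Omega\,\mathbb E|\bar W|+\int_0^\Omega\mathbb E|\hat\psi'-\psi'|\,d\omega\le\frac{2\Omega v}{\sqrt n}.$$
Since $\sin(\pi/(2B))\ge1/B$, the value $\delta$ is accepted whenever this supremum is below $\lambda/B$. Markov's inequality completes the proof. □

### A.3 Proof of Lemma 4.2

Put $p_\Gamma=1/(1+e^\Gamma)$, $\eta=1/\log n$ and $\bar\Phi=1-\Phi$. For large $n$, define $z_1<z_2$ by
$$np_\Gamma\bar\Phi(z_1)=(1+\eta)k,\qquad n(1-p_\Gamma)\bar\Phi(z_2)=(1-\eta)k.$$
In either arm, the number of units with $W_0>z_1$ is binomial with mean at least $(1+\eta)k$. The number with $W_0>z_2$ is binomial with mean at most $(1-\eta)k$. By Chebyshev's inequality, the $k$th largest $W_0$ in that arm lies in $[z_1,z_2]$, except with probability $O(1/(\eta^2k))=O(\log^{-2}n)$. Likewise, the $k$th smallest lies in $[-z_2,-z_1]$.

On these events each arm average has error at most $v(z_2-z_1)/2$. Hence $|\hat\delta_{\rm tail}-\delta|\le v(z_2-z_1)$. Finally, $z_1\sim\sqrt{2\log n}$, and the inequality $\varphi(z)/\bar\Phi(z)\ge z$ gives
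$$z_1(z_2-z_1)\le\log\frac{\bar\Phi(z_1)}{\bar\Phi(z_2)}=\Gamma+o(1).\qquad\square$$

### A.4 Proof of Theorem 3.2 and Corollary 3.5

**Lower bound.** Apply Lemma 3.1 with $g=\varphi$ and $h\le1$. Define two models by
$$e(C)=e_\pm(C_1),\qquad M_j=T-\tfrac12,\qquad X=(C_1\pm hM_1,C_2,\dots,C_{K_C},M),\qquad Y=C_1\pm hM_1.$$
They lie in $\mathcal M_\infty$ and have $ATE=\pm h$. In both, the data are the same function of $(V,T)$ and the independent coordinates $C_2,\dots,C_{K_C}$. So (2) bounds their distance. For $h\le1$ we have $\zeta\le2.01\,e^{-\pi^2/(2h^2)}<0.015$, which proves Corollary 3.5.

Now let $h=c/\sqrt{\log n}$, with $0<c<\min\{\pi,\Gamma/\sqrt2\}$. The distance is at most $3n^{1/2-\pi^2/(2c^2)}$, which tends to zero.

If $\Gamma<\infty$, replace $e_\pm(w)$ by $1/2$ for $|w|>\sqrt{2\log n}$. This preserves $P(T=1)=1/2$. It changes each $n$-sample law by at most $2n\bar\Phi(\sqrt{2\log n})=o(1)$. On the remaining interval $|hw|\le c\sqrt2<\Gamma$, so (3) places both models in $\mathcal M_\Gamma$ for large $n$.

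Fact 1 gives $R_n(\mathcal M_\Gamma)\ge(c-o(1))/\sqrt{\log n}$. Let $c$ increase to $\min\{\pi,\Gamma/\sqrt2\}$.

**Upper bound.** Write $A=[A_C\ A_M]$. Then
$$X=\text{const}+A_CC+A_M\gamma T,\qquad Y=\text{const}+ATE\cdot T+\kappa\cdot C+\xi.$$
On the first half of the sample, regress $Y$ on $(1,T,X)$. Let $\hat b$ be the coefficient of $X$ in the minimum-norm solution.

Since $A_C$ has full column rank, $(1,T,X)$ and $(1,T,C)$ span the same functions. Thus $\hat\kappa=A_C^\top\hat b$ is a least-squares coefficient of $C$ in the regression on $(1,T,C)$. Apply Chebyshev's inequality to the sample second-moment matrix and to the sample mean of $\xi(1,T,C)$. With Fact 3, this gives $|\hat\kappa-\kappa|\le n^{-1/4}$ with probability $1-O(n^{-1/2})$. Condition on a first half for which this holds.

On the second half, $V=\hat b\cdot X$ follows (4) with $W=\hat\kappa\cdot C$ and $\delta=\hat b\cdot A_M\gamma$. Here $W$ is Gaussian with standard deviation at most $1+n^{-1/4}$. Also,
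$$Y-V=\text{const}+(ATE-\delta)T+(\kappa-\hat\kappa)\cdot C+\xi.$$
With probability $1-O(n^{-1/2})$, both arms have at least a constant fraction of the units, the arm means of $C$ are $O(1)$, and those of $\xi$ are $O(n^{-1/4})$. The difference $\hat D$ of the arm means of $Y-V$ then equals $ATE-\delta+O(n^{-1/4})$.

We report $\hat D+\hat\delta$, clipped to $[-B,B]$, and choose $\hat\delta$ as follows.

- If $\Gamma\ge\pi\sqrt2$, use $\hat\delta_{\rm ph}$ with $\Omega=(1-\eta)\sqrt{\log n}$ for a fixed $\eta\in(0,1)$. Lemma 4.1 applies with $\lambda=n^{-(1-\eta)^2/2+o(1)}$, so its failure probability is polynomially small.
- If $\Gamma<\pi\sqrt2$, use $\hat\delta_{\rm tail}$. Lemma 4.2 applies, because averaging $e(C)$ given a linear function of $C$ preserves its bounds.

The exceptional events contribute $O(\log^{-2}n)$ to the risk. Letting $\eta\downarrow0$ proves the upper bound. □

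### A.5 Proof of Theorem 3.3

**Upper bound.** The pair $(Y,T)$ follows (4) with $\delta=ATE$ and $W=\kappa\cdot C+\theta\cdot U+\xi$. This $W$ is Gaussian with variance at most one. Use the clipped phase estimator as in A.4, with $\eta\downarrow0$ sufficiently slowly.

**Lower bound.** Draw $(V,T)\sim P_\pm$ from Lemma 3.1 with $g=\varphi$. Draw independent standard normals $U_+,U_-$, and set
$$D_+=S+U_+,\qquad D_-=S+U_-,\qquad X=(V,D_+,D_-),\qquad Y=V+\tfrac h2(D_+-D_-).$$
The rule that produces $(X,T,Y)$ from $(V,T)$ is the same under both signs, so (2) applies. We show that each law comes from a model (1).

Under sign $\pm$, take $M_1=D_\pm$ as the mediator. Put
$$Q=V\mp\tfrac h2D_\mp=W\mp\tfrac h2U_\mp\sim N(0,\nu^2),\qquad\nu^2=1+h^2/4.$$
Let $F(\cdot\mid q)$ be the distribution function of $D_\mp$ given $Q=q$. Define
$$C_1=Q/\nu,\qquad C_2=\Phi^{-1}\big(F(D_\mp\mid Q)\big).$$
Then $(C_1,C_2)\sim N(0,I)$, and $U_\pm$ is independent of $(C,T)$. Set $e(C)=P(T=1\mid C)$.

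To check smoothness, let $k_s(w)$ be the density of $(W,S)$, which is smooth, bounded and positive. We have
$$F(d\mid q)=\frac{\nu}{\varphi(q/\nu)}\sum_{s=\pm1}\int_{-\infty}^{d-s}\varphi(u)\,k_s(q\pm hu/2)\,du.$$
After the substitution $w=q\pm hu/2$, the variables $(q,d)$ occur only in the Gaussian factor and the finite endpoint. Hence $F$ is smooth, and $\partial_dF>0$. The map $(C_1,C_2,M_1)\mapsto X$ is therefore a diffeomorphism of $\mathbb R^3$.

Finally, $M_1=-1+2T+U_\pm$ and $Y=\nu C_1\pm\frac h2M_1$. Dividing $Y$ by $\sqrt{1+h^2/2}$ gives two models in $\mathcal N$ with $ATE=\pm h/\sqrt{1+h^2/2}$. Apply Fact 1 with $h=c/\sqrt{\log n}$, and let $c\uparrow\pi$.

Adding the same independent noise to $X$ cannot increase total variation. It also leaves the upper bound unchanged. □

### A.6 Proof of Lemma 4.3

**Step I: observable quantities.** Put $p=P(T=1)$, $q=1-p$, $\mu_t=\mathbb E[X\mid T=t]$ and $\Sigma=\mathbb E\,\mathrm{Cov}(X\mid T)$. Define
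$$\tilde X=\Sigma^{-1/2}(X-\mu_T),\qquad\Delta=\Sigma^{-1/2}(\mu_1-\mu_0),\qquad\delta=\Sigma^{-1/2}A[0\|\gamma].$$
We have $\Sigma=A\,\mathrm{diag}(\Sigma_C,I)A^\top$. By Fact 3, its eigenvalues are bounded above and away from zero.

The population regression of $Y$ on $(1,T,X)$ has slopes $\tau$ and $b=A^{-\top}[\kappa\|\theta]$, and
$$ATE=\tau+b\cdot\Sigma^{1/2}\delta.$$
Matrix inversion and square roots are Lipschitz on uniformly positive definite bounded matrices. Thus $p,\tau,b,\Sigma^{1/2},\Delta$, and the arm moments of $\tilde X$ up to order four, are bounded and differ by $O(\varepsilon)$ between $P$ and $P'$. Using primes for $P'$, it suffices to bound $d=|\delta-\delta'|$. Since $\varepsilon$ is bounded, we may assume that $d$ exceeds a large constant times $\varepsilon$.

**Step II: a nearly Gaussian direction.** The matrix $H=\Sigma^{-1/2}A\,\mathrm{diag}(\Sigma_C^{1/2},I)$ is orthogonal, and
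$$\tilde X=H\big[\Sigma_C^{-1/2}(C-\mathbb E[C\mid T])\,\big\|\,U\big],\qquad\delta=H[0\|\gamma].$$
Let $\omega=(\delta-\delta')/d$ and $N=\omega\cdot\tilde X$. For $t\in\{0,1\}$ and $j\in\{1,2,3\}$, define the linear functional
$$J_{t,j}(v)=\mathbb E\big[(v\cdot\tilde X)N^j-j(v\cdot\omega)N^{j-1}\mid T=t\big].$$
Gaussian integration by parts in $U$ gives $J_{t,j}(\delta)=0$. Similarly, $J'_{t,j}(\delta')=0$.

By Step I, $\|J_{t,j}-J'_{t,j}\|=O(\varepsilon)$. Since $\delta$ and $\delta'$ are bounded, linearity shows that $J_{t,j}(\omega)$ and $J'_{t,j}(\omega)$ are $O(\varepsilon/d)$. That is, under either model,
$$\mathbb E[N^{j+1}\mid T=t]=j\,\mathbb E[N^{j-1}\mid T=t]+O(\varepsilon/d).$$
Since $\mathbb E[N\mid T]=0$, the first four moments of $N$ in each arm are within $O(\varepsilon/d)$ of $0,1,0,3$.

**Step III: cumulants.** Set $\beta=\omega\cdot(\Delta-\delta)$ and $\beta'=\omega\cdot(\Delta'-\delta')$. Then $\beta'-\beta=d+O(\varepsilon)\in[d/2,2d]$. Exchanging the models if necessary, assume $|\beta|\ge d/4$.

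Under $P$, the variable $N+\beta T$ is an affine function of $(C,U)$, so it is Gaussian. Its third and fourth cumulants therefore vanish. By Step II, these cumulants change by $O(\varepsilon/d)$ if $N$ is replaced by a standard normal independent of $T$. Hence
$$pq(q-p)\beta^3=O(\varepsilon/d),\qquad pq(1-6pq)\beta^4=O(\varepsilon/d).$$
Since $1-6pq=(3(q-p)^2-1)/2$, one of $|q-p|$ and $|1-6pq|$ is at least $1/3$. As $\beta$ is bounded, either case gives $d^4=O(\varepsilon/d)$. Thus $d=O(\varepsilon^{1/5})$.

Now suppose that both models have the same $p\ne1/2$. Put $D=\mathbb E[N^2(T-p)]$, which is $O(\varepsilon/d)$ by Step II. The third moment of $N+\beta(T-p)$ vanishes, so
$$\mathbb EN^3+3\beta D+pq(q-p)\beta^3=0.$$
Subtract this from the same identity for $P'$. We obtain
$$pq(q-p)(\beta'^3-\beta^3)=-3(\beta'-\beta)D+O(\varepsilon)=O(\varepsilon).$$
Since $|\beta'^3-\beta^3|\ge|\beta'-\beta|^3/4$, it follows that $d=O(\varepsilon^{1/3})$. □

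### A.7 Proof of Theorem 3.4

**Upper bounds.** The sample moments satisfy $\mathbb E|\hat m-m(P)|=O(n^{-1/2})$ uniformly on $\mathcal L$. The selected model $\hat P$ satisfies $|m(\hat P)-m(P)|\le2|\hat m-m(P)|+n^{-1/2}$. Lemma 4.3 and Jensen's inequality give all the upper bounds.

**Lower bound for $p=1/2$.** For $|\chi|\le1/2$, consider the model
$$e(C)=\big(1+e^{-2C_1\tan\chi}\big)^{-1},\qquad M_1=S\cos\chi+U_1,$$
$$X_1=C_1-M_1\sin\chi,\qquad X_2=C_1\tan\chi+M_1\cos\chi,\qquad Y=X_1.$$
The vector $x=(X_1,X_2)$ is the rotation of $z=(C_1/\cos\chi,M_1)$ through the angle $\chi$. So the model lies in $\mathcal L_{1/2}$, and $ATE=-\sin2\chi$.

Let $r(y)=y^2/2-\log\cosh y$. Since
$$P(S=s\mid C)=\frac{e^{sz_1\sin\chi}}{2\cosh(z_1\sin\chi)},$$
the density of $(z,S)$ is proportional to
$$\exp\{-|z|^2/2+s(z_1\sin\chi+z_2\cos\chi)+r(z_1\sin\chi)\}.$$
In the observed coordinates, this is
$$u_\chi(x,s)=\exp\{-|x|^2/2+sx_2+r(x_1\sin\chi\cos\chi+x_2\sin^2\chi)\}.$$

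The function $r$ is even, satisfies $0\le r(y)\le y^2/2$, and has $|r'(y)|=|y-\tanh y|\le|y|^3/3$. By evenness, replacing $\chi$ by $-\chi$ amounts to changing the sign of $x_2\sin^2\chi$ inside $r$. Both arguments have absolute value at most $|\chi||x|$, so
$$|\log(u_\chi/u_{-\chi})|\le2\chi^2|x|\cdot(|\chi||x|)^3/3\le|\chi|^5|x|^4.$$
By Fact 2, the $n$-sample distance is $O(\sqrt n\,|\chi|^5)$. Take $\chi=cn^{-1/10}$ with $c$ small, and apply Fact 1. This bound also holds for the larger family $\mathcal L$.

**Lower bound for general $p$.** Let $\Lambda(y)=\log(1+e^y)$ and $0<\chi\le1/2$. Choose $\alpha$ with $\mathbb E\Lambda'(\alpha+\chi C_1)=p$, and put $\nu^2=1+\chi^2\Lambda''(\alpha)$. Consider two models in $\mathcal L_p$, both with $Y=X_1$.

- In the first, $e(C)=\Lambda'(\alpha+\chi C_1)$, $M_1=U_1$ and $(X_1,X_2)=(\nu C_1,M_1)$. Its ATE is zero.
- In the second, $e\equiv p$, $M_1=\chi(T-\Lambda'(\alpha))/\nu+U_1$ and $(X_1,X_2)=(M_1,C_1)$. Its ATE is $\chi/\nu$.

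In both, $X_2$ is standard normal and independent of $(X_1,T)$. Given $T=t$, the densities of $w=X_1/\nu$ are proportional to
$$e^{-w^2/2+t\chi w-\Lambda(\alpha+\chi w)+\Lambda(\alpha)}\qquad\text{and}\qquad e^{-\nu^2w^2/2+(t-\Lambda'(\alpha))\chi w},$$
respectively. By Taylor's theorem, their log-ratio is at most $\chi^3|w|^3$ in absolute value. The proof of Fact 2 gives Hellinger distance $O(\chi^3)$ in each arm. The same bound holds for the joint laws, since $T$ has the same law in both. Take $\chi=cn^{-1/6}$ with $c$ small, and apply Fact 1. □

## B Related Work

### B.1 Gaussian Models with Unknown Selection

The closest statistical results are those of Ma et al. (2024). They obtain the order $1/\sqrt{\log n}$ for a Gaussian mean when the observation probability is unknown but bounded below. Ma et al. (2026) develop adaptive confidence intervals and causal consequences, with lower bounds inherited from the one-arm problem. Applied arm by arm, this approach gives an error of order $\Gamma/\sqrt{\log n}$. Theorem 3.2 shows that a constant effect caps the coefficient at $\pi$, and determines it for every $\Gamma$.

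Identification from joint normality goes back to Heckman (1978), with a parametric assignment rule. Slow polynomial rates are familiar in parametric models with singular information (Rotnitzky et al., 2000). They include $n^{-1/6}$ and $n^{-1/8}$ for skew-symmetric laws (Hallin & Ley, 2014). Our $n^{-1/6}$ lower bound is of that familiar type, whereas the upper bounds in Theorem 3.4 allow arbitrary propensity scores.

### B.2 Confounder–Mediator Ambiguity and Fourier Methods

Robins et al. (2003) distinguish pointwise from uniform consistency in causal inference. Ghassami (2026) and Zhao (2026) study an observed variable that may be a confounder or a mediator. In our setting, both kinds of variable are present and mixed.

The alternating series $E$ in A.1 is the transition probability of Liu et al. (2022), who used it for online discrepancy minimization. Working at the highest frequency visible above sampling noise is standard in deconvolution (Carroll & Hall, 1988) and null estimation (Kotekal & Gao, 2024).

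## C Extending the Analysis to Non-Gaussian Confounders

Non-Gaussianity often helps in latent variable models. Here it does not by itself remove the logarithmic rate.

**Theorem C.1.** *Let $g$ be a known positive, even, log-concave density. Suppose that $\hat g>0$ and that $\log\hat g(\omega)\sim-c\omega^r$ as $\omega\to\infty$, for some $c,r>0$. Consider model (4) with $W\sim g$, $|\delta|\le B$ and an arbitrary propensity score. The minimax absolute error for $\delta$ is*
$$(\pi+o(1))/\Omega_n,\qquad\Omega_n=\big(\log n/(2c)\big)^{1/r}.$$

*Proof.* Fix $\eta\in(0,1)$. For $\Omega=(1-\eta)\Omega_n$, the minimum of $\hat g$ on $[0,\Omega]$ is $n^{-(1-\eta)^r/2+o(1)}$. By Lemma 4.1, the clipped phase estimator has risk at most $\pi/\Omega$ plus a polynomially small term.

For the lower bound, take $h=\pi/((1+\eta)\Omega_n)$. There is a constant $\beta>1/2$ such that, for large $n$, $\hat g(\pi j/h)\le n^{-\beta j^r}$ for all $j\ge1$. Hence $\zeta=O(n^{-\beta})$. Lemma 3.1 and Fact 1 give risk at least $(1-o(1))h$. Let $\eta\downarrow0$. □

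For the standard logistic density, $\hat g(\omega)=\pi\omega/\sinh(\pi\omega)$, and the minimax risk is $(2\pi^2+o(1))/\log n$.
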